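\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\cE{\mathcal E}
\DeclareMathOperator*{\argmin}{argmin}

\title{The cost of equivariance in extrinsic local regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far extrinsic kernel regression can be improved by changing the embedding. The responses lie on a sphere or projective space of dimension $d\ge3$, such as a planar shape space, and the design is uniform. When the noise is uniform on a geodesic ball, we show that no orthogonally equivariant embedding has mean squared error of smaller order than $\nu^{-(d+3)/(d+1)}$, where $\nu$ is the local sample size. The embedding may have any dimension and may depend on $\nu$ and on the noise. The exponent is sharp, whereas embeddings that break the symmetry achieve $\nu^{-2}$. For the box kernel and H\"older smoothness at most one, we deduce the exact best regression rates with and without equivariance. The second is minimax and the first is polynomially slower. We also exhibit noise laws for which, with two derivatives, $m$ predictors and the box kernel, the rate $n^{-4/(m+4)}$ of Lin, St.~Thomas, Zhu and Dunson is not minimax and yet cannot be improved by any such equivariant embedding.

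\textbf{Keywords}: Equivariant embedding; Extrinsic mean; Local regression; Lower bound; Nonregular model; Shape statistics.
\end{abstract}

\maketitle

\section{Introduction}

Rotations, axes and landmark shapes take values in manifolds on which ordinary averages are not defined. Extrinsic analysis maps such data into a vector space, averages there, and returns the nearest point of the manifold \cite{BP03,BP05}. Lin, St.~Thomas, Zhu and Dunson \cite{LSZD} turned this into a regression method by using kernel weights. For $m$ predictors they obtained a mean integrated squared error of order $n^{-4/(m+4)}$, and they left open whether it is minimax. Their method also leaves the embedding to the user, and they recommend an equivariant one. On a sphere there is an infinite-dimensional family of equivariant embeddings, so one may hope to gain a great deal by tuning the embedding to the noise. We determine how much.

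Later work has established Euclidean rates for local regression in general metric spaces \cite{PM,Sch22}, and minimax lower bounds for circular responses with regular errors \cite{NPR}. Sch\"otz \cite{Sch19} obtained arbitrary rates for projected means by shaping the target set near one point. Hundrieser, Eltzner and Huckemann \cite{HEH} bounded the risk of all estimators near distributions whose mean is not unique. McCormack and Hoff \cite{MH} studied the best equivariant estimator, which need not be an extrinsic mean. In Euclidean problems it is well understood that a noise density with a sharp edge permits faster rates \cite{IH,HVK,MR,YN}. To our knowledge, the best rate over all equivariant embeddings has not been determined for any noise of this kind. Information inequalities cannot locate it, because it turns out to be slower than the minimax rate.

We work on spheres and projective spaces of dimension $d\ge 3$, with uniform design. The noise density is isotropic, nonincreasing, constant near its center, and supported in a proper geodesic ball. Suppose it is smooth inside the ball and vanishes at the edge like the $a$th power of the distance, with $0\le a<1$ and $a\neq1/2$. We show that $\nu$ local observations give mean squared error $\nu^{-\gamma}$ under the best orthogonally equivariant embedding, and $\nu^{-\gamma_*}$ under the best unrestricted one, where
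\begin{equation}\label{eq-gamma}
\gamma=\max\Big\{1,\ \frac{d+3-2a}{d+1+2a}\Big\}\quad<\quad\gamma_*=\frac2{1+a}.
\end{equation}
Tuning an equivariant embedding therefore helps when $a<1/2$, but the gain in the exponent vanishes as $d$ grows. When $a>1/2$ it gives no gain in rate.

The main result is the lower bound, which is uniform over all these equivariant embeddings. The reason behind it is that a positive definite function cannot have fine structure far from the origin unless it also has fine structure at the origin. This principle goes back to Wiener; see \cite{Sha}. An embedding that is sensitive to the edge of the noise is thus also sensitive to the uninformative observations near its center. Since the embedding may vary arbitrarily with $\nu$, the estimator cannot be linearized. We instead add observations near the center, move the center in small steps, and compare the maximizers along the way. The comparison is a form of cyclic monotonicity \cite{Roc}, and the use of a barely detectable perturbation to force fluctuations is in the spirit of \cite{Cha}.

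Section \ref{sec-model} sets up the model. Section \ref{sec-ex} describes the optimal embeddings and evaluates the rates for directions, rotations and planar shapes. Section \ref{sec-th} states the theorems, which are proved in the Appendix.

\section{Extrinsic local regression with a free choice of embedding}\label{sec-model}

Let $M$ be a sphere or a real, complex or quaternionic projective space, of real dimension $d\ge3$. Scale the geodesic distance $\rho$ so that $M$ has diameter $\pi$. Write $dy$ for the volume measure normalized to mass one, $B(o,r)$ for a closed ball, and $G$ for the identity component of the isometry group. We observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\ldots,n$, where $X_i$ is uniform on $[0,1]^m$ and
\begin{equation}\label{eq-model}
P(dy\mid x)=f\big(\rho(y,F(x))\big)\,dy .
\end{equation}
The profile $f$ is known. We call it \emph{admissible} if it is nonincreasing, constant on some interval $[0,r_1]$ with $r_1>0$, and zero on $(R,\pi]$ for some $R<\pi$. An admissible $f$ has an \emph{edge of order} $a\in[0,1)$ if it is smooth on $[0,R)$ and equals a positive multiple of $(R-\theta)^a$ just to the left of $R$. Uniform noise on a ball has an edge of order $0$.

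Let $K:\R^m\to[0,1]$ be measurable, supported in $[-1/2,1/2]^m$, and bounded away from zero near the origin. The \emph{box kernel} is the indicator of this cube. For $0<h\le1/4$ and $x\in\cX=[1/4,3/4]^m$, put
\[
w_i=K\big((X_i-x)/h\big),\qquad \nu=nh^m .
\]
The \emph{window} is the cube of side $h$ centered at $x$. Given an embedding $J$, the estimator of \cite{LSZD} is
\begin{equation}\label{eq-est}
\widehat F_{J,h}(x)\in\argmin_{q\in M}\Big\|J(q)-\frac{\sum_iw_iJ(Y_i)}{\sum_iw_i}\Big\| .
\end{equation}
Ties are broken by any measurable function of the weighted average. If all weights vanish, the estimate is a fixed point of $M$.

We call $J$ \emph{equivariant} if $J(gq)=\phi(g)J(q)$ for an orthogonal representation $\phi$ of $G$. Our lower bounds allow any continuous injective $J$ of this kind, with values in a Euclidean or Hilbert space.

These maps have a classical description. Let $\varphi_l$ be the zonal function of the $l$th eigenspace of the Laplacian. Then $\varphi_l(\theta)$ is a Jacobi polynomial of degree $l$ in $\cos\theta$ with first parameter $(d-2)/2$, normalized by $\varphi_l(0)=1$. For any function $\varphi$ of the distance we abbreviate $\varphi(\rho(p,q))$ to $\varphi(p,q)$. A rescaled orthonormal basis of the eigenspace gives an equivariant map $J_l$ with $\langle J_l(p),J_l(q)\rangle=\varphi_l(p,q)$. We call $J_1$ the \emph{standard embedding}. By the theorem of Schoenberg and its extension to projective spaces \cite{Scho,Gan}, every equivariant $J$ satisfies
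\begin{equation}\label{eq-kappa}
\langle J(p),J(q)\rangle=b_0+\kappa(p,q),\qquad \kappa=\sum_{l\ge1}b_l\varphi_l,\qquad b_l\ge0,\quad 0<\sum_{l\ge1}b_l<\infty .
\end{equation}
The estimator \eqref{eq-est} then maximizes
\begin{equation}\label{eq-Z}
Z(q)=\sum_iw_i\,\kappa(q,Y_i).
\end{equation}
The coefficients of the noise are $\hat f_l=\int\varphi_l(o,y)f(o,y)\,dy$.

For $0<s\le1$, let $\cF_s$ consist of the maps with $\rho(F(x),F(x'))\le\|x-x'\|^s$. Let $\cF_2$ consist of the maps for which the first and second derivatives of $J_1\circ F$ have norm at most one. The risk of an estimator is
\[
\cR_s(\widehat F)=\sup_{F\in\cF_s}\int_{\cX}\E\,\rho^2\big(\widehat F(x),F(x)\big)\,dx .
\]

\begin{remark}
For admissible $f$ one has $\E[J_1(Y)\mid X=x]=\hat f_1J_1(F(x))$ with $\hat f_1>0$. So $F$ is the extrinsic regression function of \cite{LSZD} for the standard embedding, and the ambient mean has a unique projection. The obstruction found below is not caused by focal points of that embedding.
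\end{remark}

\begin{remark}\label{re-GL}
The definition in \cite{LSZD} lets $\phi$ take values in the general linear group, although $\phi$ is orthogonal in all the examples there. Orthogonality is what makes the set of minimizers in \eqref{eq-est} commute with $G$. Theorem \ref{th-free} shows that the weaker notion places no restriction on the rate.
\end{remark}

\section{Examples}\label{sec-ex}

\begin{example}
On the sphere $S^d$, the map $J_1$ is the inclusion in $\R^{d+1}$. Let $f$ have an edge of order $a<1/2$ and put $\beta=(d+1)/2+a$. Take $L$ to be a small multiple of $\nu^{1/\beta}$, and let $I=\{l\in[L,2L]:\hat f_l\ge cL^{-\beta}\}$ for a small constant $c>0$. We prove that
\begin{equation}\label{eq-best}
J=\Big(L^{-\beta/2}J_1,\ \big(|I|^{-1/2}J_l\big)_{l\in I}\Big)
\end{equation}
attains the best equivariant rate for $s\le1$. The same formula works on projective spaces.

Informally, the criterion $\kappa$ of \eqref{eq-best} has a ring of width $1/L$ at distance $R$, which finds the edge of the noise. It also has a much taller peak at distance zero. With probability about $\nu L^{-d}$, a response falls within $1/L$ of the true center, and the peak pulls the estimate toward it. This contributes $\nu L^{-d-2}\asymp\nu^{-\gamma}$ to the mean squared error.
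\end{example}

\begin{example}
The rotation group $SO(3)$ is the projective space $\R P^3$. Take uniform noise on a ball, one predictor, a Lipschitz regression function and the box kernel. The usual rate is $n^{-2/3}$. The best equivariant embedding gives $n^{-6/7}$, and the minimax rate is $n^{-1}$.
\end{example}

\begin{example}
The space of planar shapes with $k\ge4$ landmarks is $\mathbb CP^{k-2}$, so $d=2k-4$. Here $J_1$ is the Veronese--Whitney embedding, centered and rescaled. The corpus callosum outlines analyzed in \cite{LSZD} have $k=50$. On that shape space, uniform noise on a ball gives $\gamma=99/97$ and $\gamma_*=2$. In the setting of the previous example, optimizing over all equivariant embeddings moves the exponent only from $2/3$ to $198/293\approx0.676$. The minimax exponent is again $1$.
\end{example}

\section{Asymptotic properties of the best embeddings}\label{sec-th}

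Constants in $\lesssim$ and $\asymp$ may depend on $M,f,K,m,s$ and $a$, but never on $n$, $h$ or $J$. We write $\E_o$ for expectation when $F$ is constant with value $o$. Theorem \ref{th-lower} bounds the error for these constant functions alone.

\begin{theorem}\label{th-lower}
Let $d\ge3$ and let $f$ be admissible. Suppose $|\hat f_l|\lesssim l^{-(d+1)/2-a}$ for some $a\ge0$ with $a\ne1/2$, and define $\gamma$ by the formula in \eqref{eq-gamma}. Then for all $n$, all $h\le1/4$, all $x\in\cX$ and all equivariant $J$,
\[
\sup_{o\in M}\E_o\,\rho^2\big(\widehat F_{J,h}(x),o\big)\gtrsim\min\{1,\nu^{-\gamma}\}.
\]
\end{theorem}

By Lemma \ref{le-coef}, the hypothesis holds for an edge of order $a\neq1/2$, and it always holds with $a=0$. This gives the following bound.

\begin{corollary}
For $d\ge3$ and every admissible $f$, the left side in Theorem \ref{th-lower} is at least a constant times $\min\{1,\nu^{-(d+3)/(d+1)}\}$, uniformly over equivariant embeddings.
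\end{corollary}

Theorem \ref{th-rate} shows that $\gamma$ is sharp and gives the best equivariant regression rate.

\begin{theorem}\label{th-rate}
Let $d\ge3$, let $f$ have an edge of order $a\in[0,1)$ with $a\ne1/2$, and let $K$ be the box kernel. For $0<s\le1$,
\[
\inf_{J\ \mathrm{equivariant}}\ \inf_{h\le1/4}\ \cR_s(\widehat F_{J,h})\asymp n^{-2s\gamma/(2s+m\gamma)} .
\]
The lower bound also holds for $s=2$. If $a>1/2$, the standard embedding attains it for $s\in(0,1]\cup\{2\}$.
\end{theorem}

Theorem \ref{th-free} describes what is possible without equivariance.

\begin{theorem}\label{th-free}
Let $f$ have an edge of order $a\in[0,1)$, and let $K$ be the box kernel. For $0<s\le1$,
\[
\inf_{\widehat F}\cR_s(\widehat F)\ \asymp\ \inf_{J}\inf_{h\le1/4}\cR_s(\widehat F_{J,h})\ \asymp\ n^{-2s\gamma_*/(2s+m\gamma_*)}=n^{-2s/((1+a)s+m)} .
\]
The first infimum is over all estimators, and the second is over all smooth Euclidean embeddings. The rate is attained by appending two coordinates, depending on $n$, to $J_1$. It is also attained by embeddings that are equivariant for a linear representation not required to be orthogonal. For $s=2$,
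\[
\inf_{\widehat F}\cR_2(\widehat F)\lesssim(\log n/n)^{4/(m+2+2a)} .
\]
\end{theorem}

\begin{corollary}
Let $d\ge3$, let $f$ have an edge of order $a\in(1/2,1)$, and let $K$ be the box kernel. Over $\cF_2$, the best rate of an equivariant extrinsic kernel estimator is exactly $n^{-4/(m+4)}$, and this rate is not minimax.
\end{corollary}

\begin{remark}
Symmetry of an estimator costs nothing by itself. One can apply a Haar-distributed isometry to the responses and undo it on the estimate, without increasing the maximal risk. By Theorem \ref{th-free}, the extrinsic form costs nothing by itself either when $s\le1$. The loss comes from requiring the embedding to carry the symmetry.
\end{remark}

\begin{remark}
The embeddings in Theorem \ref{th-free} encode a histogram in one coordinate, using the sum encoding of multisets from \cite{Zah}. They show that equivariance cannot be dropped from Theorem \ref{th-lower} and are not proposed for computation. The minimax exponent itself is the one familiar from Euclidean regression with irregular errors \cite{HVK}.
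\end{remark}

\section{Conclusion}

For the noise laws with a sharp edge studied here, we have found the exact limit of what can be gained by tuning an equivariant embedding. It falls polynomially short of the minimax rate, however large the ambient space. The lower bound concerns mean squared error and nonnegative kernel weights. Its proof uses $d\ge3$ and the flatness of the noise near its center. We leave open the two-dimensional case, the exact logarithmic factor at $a=1/2$, the sharp rate for $s=2$ and $a<1/2$, and spaces of higher rank such as general Grassmannians.

\section*{Appendix}
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Fix $r_0>0$ with $4r_0\le\min\{r_1,\pi-R\}$, and put $R'=R+2r_0<\pi$. We use the following standard facts.

\begin{itemize}
\item[(F1)] For $l\ge1$ and $0<\theta\le R'$, one has $|\varphi_l(\theta)|+l^{-1}|\varphi_l'(\theta)|\lesssim(l\theta)^{-(d-1)/2}$. This is \cite[Theorem 7.32.2]{Sze} together with the differentiation formula for Jacobi polynomials.

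\item[(F2)] A sum $u$ of eigenfunctions of degree at most $l$ is a trigonometric polynomial of degree at most $l$ along each unit speed geodesic. By Bernstein's inequality, its $j$th derivative there is at most $l^j\|u\|_\infty$. In particular $1-\varphi_l(\theta)\le l^2\theta^2/2$, so $J_l$ is $l$-Lipschitz.

\item[(F3)] The $l$th eigenvalue is $\omega_l\asymp l^2$, and $\varphi_l''(0)=-\omega_l/d$. For $\theta\le R'$, one has $1-\varphi_l(\theta)\asymp\min\{1,l^2\theta^2\}$. For small $l\theta$ this follows from Taylor's formula and (F2), and for large $l\theta$ from (F1). In between it follows from the Mehler--Heine formula \cite[Theorem 8.1.1]{Sze} and the inequality $\varphi_l<1$ on $(0,\pi)$.

\item[(F4)] The functions $\varphi_l(o,\cdot)$ are orthogonal, with squared norms $\asymp l^{1-d}$. For any radial density $f$, the Funk--Hecke formula gives $\int\varphi_l(q,y)f(o,y)\,dy=\hat f_l\varphi_l(q,o)$.

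\item[(F5)] Let $\xi_i$ be independent random functions on a subset of $B(o,\epsilon)$ containing $o$. Suppose $\xi_i(o)=0$ and $\xi_i$ has Lipschitz constant $\ell_i$. Then $\|\sup|\sum_i(\xi_i-\E\xi_i)|\|_{L^2}\lesssim\epsilon(\sum_i\E\ell_i^2)^{1/2}$. This follows from symmetrization and chaining \cite[Lemma 2.3.6 and Corollary 2.2.5]{VW}.
\end{itemize}

\begin{lemma}\label{le-coef}
If $f$ is admissible, then $\hat f_1>0$ and $|\hat f_l|\lesssim l^{-(d+1)/2}$. If $f$ has an edge of order $a$ and $\beta=(d+1)/2+a$, then $|\hat f_l|\lesssim l^{-\beta}$. In that case, for some $c>0$ and all large $L$, at least $cL$ integers $l\in[L,2L]$ satisfy $\hat f_l\ge cL^{-\beta}$.
\end{lemma}

\begin{proof}
An admissible $f$ is a finite positive mixture of indicators of balls with radii in $[r_1,R]$. By the divergence theorem, the integral of $\varphi_l$ over a ball of radius $\theta$ is $-\varphi_l'(\theta)/\omega_l$ times its boundary area. The first claims follow from $\varphi_1'<0$ and (F1).

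For an edge of order $a$, split $f$ into a smooth function on $M$, whose coefficients decay rapidly, and a part supported near $R$. Uniformly near $R$, Darboux's expansion \cite[Theorem 8.21.9]{Sze} reads
\[
\varphi_l(\theta)=l^{-(d-1)/2}\big\{\operatorname{Re}\big[e^{il\theta}(A_0(\theta)+A_1(\theta)/l)\big]+O(l^{-2})\big\},
\]
with $A_0,A_1$ smooth and $A_0\ne0$. The endpoint asymptotics of Fourier integrals give $\hat f_l=l^{-\beta}\{c'\cos(lR+c'')+o(1)\}$ with $c'>0$. Since $0<R<\pi$, the integers with $\cos(lR+c'')\ge\cos(R/2)$ have bounded gaps.
\end{proof}

The next three lemmas prepare the proof of Theorem \ref{th-lower}. The first is deterministic.

\begin{lemma}\label{le-cycle}
Let $Z_0,\ldots,Z_N$ and $U$ be continuous functions on a compact set. Let $p_i$ maximize $Z_i$, let $q_i$ maximize $Z_i+U$, and put $Q_i=Z_i-Z_{i-1}$. Then
\[
U(p_N)-U(q_0)\le\sum_{i=1}^N\big[Q_i(q_i)-Q_i(p_{i-1})\big].
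\]
\end{lemma}

\begin{proof}
Put $\Phi_i=\max(Z_i+U)-\max Z_i$. Then $U(p_i)\le\Phi_i\le U(q_i)$. Moreover,
\[
\max(Z_i+U)-\max(Z_{i-1}+U)\le Q_i(q_i),\qquad \max Z_i-\max Z_{i-1}\ge Q_i(p_{i-1}).
\]
Subtracting these bounds $\Phi_i-\Phi_{i-1}$. Now sum over $i$.
\end{proof}

Assume from now until the end of the proof of Theorem \ref{th-lower} that $|\hat f_l|\lesssim l^{-\beta}$, where $\beta=(d+1)/2+a$. For $\kappa$ as in \eqref{eq-kappa}, define
\[
S_0=\sum_{l\ge1}b_l,\qquad S_1=\sum_{l\ge1}b_l\,l^{(3-d)/2},\qquad S_2=\sum_{l\ge1}b_l\,l^{2-\beta}.
\]
These sums are positive, and they are finite because $d\ge3$. By (F1),
\begin{equation}\label{eq-lip}
|\kappa'(\theta)|\lesssim S_1\theta^{-(d-1)/2}\qquad(0<\theta\le R').
\end{equation}
By (F4), $\E_o\kappa(q,Y)=\bar\kappa(q,o)$, where $\bar\kappa=\sum_l b_l\hat f_l\varphi_l$.

\textbf{Moving the center.} Fix $o\in M$ and put $\Omega=B(o,r_0)$. Given centers $o_0,\ldots,o_N\in B(o,r_0/2)$, we construct one sample for each constant function $F\equiv o_i$, all with the same predictors. We pass from $o_{i-1}$ to $o_i$ by a maximal coupling, independently for each response. As $f$ is a mixture of indicators of balls, a response changes with probability $\lesssim\rho(o_{i-1},o_i)$. All the densities equal $f(0)$ on $B(o,3r_0)$, so no response enters, leaves or moves within that ball. Let $Z_i$ be the criterion \eqref{eq-Z} for sample $i$, and let $Q_i=Z_i-Z_{i-1}$.

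\begin{lemma}\label{le-move}
Let $\nu$ be large.

(i) If $\rho(o_{i-1},o_i)\le\delta$ and $1/\nu\le\delta\le r_0$, there is a random variable $V_i$ such that
\[
|Q_i(q)-Q_i(o_{i-1})|\le V_i\big(\delta+\rho(q,o_{i-1})\big)\quad(q\in\Omega),\qquad
\|V_i\|_{L^2}\lesssim\nu\delta S_2+\sqrt{\nu\delta}\,S_1\log\nu .
\]
(ii) For any $p\in M$ and $\epsilon\le r_0$,
\[
\E_p\sup_{q\in B(p,\epsilon)}|Z(q)-Z(p)|\lesssim\nu\epsilon^2S_2+\sqrt\nu\,\epsilon S_1+\nu\epsilon^d\sum_lb_l\min\{1,l^2\epsilon^2\}.
\]
\end{lemma}

\begin{proof}
(i) The mean of $Q_i(q)-Q_i(o_{i-1})$ is
\[
n\E w_1\sum_lb_l\hat f_l\,\big\langle J_l(q)-J_l(o_{i-1}),\,J_l(o_i)-J_l(o_{i-1})\big\rangle .
\]
By (F2), its absolute value is $\lesssim\nu\delta S_2\,\rho(q,o_{i-1})$. Only responses that change contribute to $Q_i$. Their old and new distances to points of $\Omega$ lie in $[2r_0,R']$. By \eqref{eq-lip}, the expected squared Lipschitz constants of the summands add up to $O(\nu\delta S_1^2)$. Apply (F5) on $\Omega\cap B(o_{i-1},2^k\delta)$, divide by $2^k\delta$, and sum over the $O(\log\nu)$ relevant values of $k\ge0$.

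(ii) The mean of $Z(q)-Z(p)$ is $O(\nu\epsilon^2S_2)$ by (F2). Split the centered sum according to $\theta_i=\rho(Y_i,p)$. Terms with $\theta_i\ge2\epsilon$ have Lipschitz constants $\lesssim w_iS_1\theta_i^{-(d-1)/2}$. Since $\E\theta_i^{1-d}\lesssim1$, (F5) bounds their contribution by $O(\sqrt\nu\epsilon S_1)$. The expected number of other nonzero terms is $O(\nu\epsilon^d)$. By (F2), each of them is $O(\sum_lb_l\min\{1,l^2\epsilon^2\})$.
\end{proof}

\textbf{Adding observations.} Let $2r\le r_0$, and let $\mu\lesssim r^{-d}$ be a probability density on $B(o,2r)$. Fix a neighborhood of the origin on which $K$ is bounded below. The \emph{inner window} is the set of $x'$ for which $(x'-x)/h$ lies in this neighborhood.

Call an observation \emph{idle} if its predictor is outside the window. If its predictor is in the inner window, \emph{mark} it with probability $cr^d\mu(Y_i)$, where $c$ is a small fixed constant. We use the same marks in all the coupled samples, which is possible because the responses in $B(o,2r)$ agree. A marked observation has a uniform predictor in the inner window and an independent response with density $\mu$. The expected number of marked observations is $\lambda\asymp\nu r^d$.

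Let $\lambda_0=n(1-h^m)$ be the expected number of idle observations. Let $\cE$ be the event that at most $\lambda+2\sqrt\lambda$ observations are marked and at least $\lambda_0-2\sqrt n$ are idle. Chebyshev's inequality gives $\P(\cE)\ge1/2$. On $\cE$, choose $j=\lceil\sqrt\lambda\rceil$ idle observations uniformly at random. Replace them by fresh independent marked observations, the same ones in all samples. This changes each $Z_i$ into $Z_i+U$, where
\[
U(q)=\sum_{k=1}^jw_k'\,\kappa(q,y_k).
\]
Here $y_k\sim\mu$ and $1\lesssim w'_k\le1$. These variables are mutually independent and independent of the original marked samples.

\begin{lemma}\label{le-add}
For large $n$, the law of the modified sample $i$, restricted to $\cE$, is at most $C(1+1/\lambda)$ times the law of the original sample $i$.
\end{lemma}

\begin{proof}
Given the numbers of marked and idle observations, the two samples have the same conditional law. If these numbers are $(u,v)$ before the replacement, the density ratio is therefore a ratio of multinomial probabilities:
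\[
\frac{(u+j)!}{u!}\,\frac{(v-j)!}{v!}\Big(\frac{\lambda_0}{\lambda}\Big)^j\le\Big(\frac{u+j}{\lambda}\Big)^j\Big(\frac{\lambda_0}{v-j}\Big)^j .
\]
On $\cE$ the last factor is bounded, since $j\le\sqrt n+1$ and $\lambda_0\ge3n/4$. If $\lambda\ge1$, the other factor is at most $(1+4/\sqrt\lambda)^{2\sqrt\lambda}\le e^8$. If $\lambda<1$, it is at most $4/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lower}]
The window is empty with probability at least $e^{-2\nu}$, so it suffices to treat large $\nu$. Replacing $a$ by $\min\{a,3/5\}$ preserves both the hypothesis and $\gamma$. We therefore assume $a\le3/5$.

Put $\bar a=\min\{a,1/2\}$. For a large constant $A\ge1$ and a small constant $\eta\le1/10$, define $\Lambda$ and $t$ by
\[
\Lambda^{(d+1)/2+\bar a}=A\nu,\qquad t=\eta\,\nu^{1/2}\Lambda^{-(d+2)/2}.
\]
Then $t^2$ is a constant multiple of $\nu^{-\gamma}$. Since $d\ge3$,
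\begin{equation}\label{eq-scales}
\nu\Lambda^{-d}\le\Lambda^{-1/2},\qquad t\le\eta/\Lambda,\qquad t\sqrt\nu\le\eta\Lambda^{\bar a-1/2},\qquad t^2\le\Lambda^{-(d+2)/2}.
\end{equation}
Suppose that
\begin{equation}\label{eq-hyp}
\E_p\,\rho^2(\widehat F_{J,h}(x),p)\le t^2\quad\text{for every }p\in M.
\end{equation}
We derive a contradiction for all large $\nu$. Implied constants do not depend on $A$ or $\eta$. Terms $o(1)$ refer to $\nu\to\infty$ with $A,\eta$ fixed, and are uniform in $J$.

\emph{Step 1: frequencies above $\Lambda$.} Put $r=1/\Lambda$ and $T=\sum_lb_l\min\{1,l^2r^2\}$. Let $\mu$ be uniform on the shell $r/2\le\rho(\cdot,o)\le r$. By \eqref{eq-scales}, $\lambda<1$. So a single observation, with response $y$ and weight $w'$, is added to the sample centered at $o_0=o$.

Let $q$ be the resulting estimate. By Lemma \ref{le-add} and \eqref{eq-hyp},
\[
\P\big(\cE\cap\{\rho(q,o)>r/4\}\big)\lesssim t^2/(\lambda r^2)\lesssim\eta^2 .
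\]
On $\cE\cap\{\rho(q,o)\le r/4\}$, (F3) and the optimality of $q$ give
\[
T\lesssim w'[\kappa(y,y)-\kappa(q,y)]\le Z_0(q)-Z_0(y).
\]
Conditionally on $y$, couple the original sample to one centered at $o_1=y$. Then
\[
Z_0(q)-Z_0(y)\le\big[\max_MZ_1-Z_1(y)\big]+\big[Q_1(y)-Q_1(q)\big].
\]
By \eqref{eq-hyp}, $Z_1$ has a maximizer in $B(y,10t)$ with probability at least $0.99$. Apply Lemma \ref{le-move}(ii) with $\epsilon=10t\le r$ to the first bracket, and Lemma \ref{le-move}(i) with $\delta=r$ to the second. By Markov's inequality, each of these bounds holds up to a constant factor with probability at least $0.99$. For small $\eta$, all these events intersect. Hence
\[
T\lesssim\nu r^2S_2+\big(t\sqrt\nu+\sqrt\nu\,r^{3/2}\log\nu\big)S_1+\nu r^dT .
\]
The last term can be absorbed on the left. Multiplying by $\Lambda^{(3-d)/2}$ and using \eqref{eq-scales}, we get
\begin{equation}\label{eq-high}
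\sum_{l>\Lambda}b_l\,l^{(3-d)/2}\le\Lambda^{(3-d)/2}T\lesssim A^{-1}\Lambda^aS_2+(\eta+o(1))S_1 .
\end{equation}
The terms with $l\le\Lambda$ contribute at most $\Lambda^aS_2$ to $S_1$ and at most $\Lambda^{\beta-2}S_2$ to $S_0$. The terms with $l>\Lambda$ contribute at most $T$ to $S_0$. Fix $A$ large. For all small $\eta$ and large $\nu$, \eqref{eq-high} now yields, in turn,
\begin{equation}\label{eq-S}
S_1\le3\Lambda^aS_2,\qquad S_0\lesssim\Lambda^{\beta-2}S_2,\qquad\sum_{l>\Lambda}b_l\,l^{2-\beta}\le\tfrac12S_2 .
\end{equation}

\emph{Step 2: one band of lower frequencies.} Let $L\in[1,\Lambda]$ be a power of two. Put $B_L=\sum_{L\le l<2L}b_l$ and $r=r_0/(4L)$. Let $\mu$ be the law of a two-step random walk from $o$, each step being uniform in a ball of radius $r$. Then $\mu\lesssim r^{-d}$. By (F4), every $\hat\mu_l$ is a square. By (F2), $\hat\mu_l\ge1/4$ for $l<2L$.

Choose $o_0$ at distance $r$ from $o$. By (F3) and (F4),
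\begin{equation}\label{eq-gain}
\E[U(o)-U(o_0)\mid\cE]=j\,\E w_1'\sum_lb_l\hat\mu_l\big(1-\varphi_l(r)\big)\gtrsim jB_L .
\end{equation}
Set $\sigma=t\max\{1,\lambda^{-1/2}\}$. Then
\begin{equation}\label{eq-sigma}
\sigma\lesssim t+\eta\Lambda^{-1}(L/\Lambda)^{d/2}\lesssim\eta/\Lambda,\qquad \sigma/j\le t/\sqrt\lambda .
\end{equation}
In particular $\sigma\le r$ for small $\eta$. Divide the geodesic from $o_0$ to $o_N=o$ into $N=\lceil r/\sigma\rceil$ steps of equal length $\delta\in[\sigma/2,\sigma]$.

We apply Lemma \ref{le-cycle} on $\Omega$. Let $p_i$ and $q_i$ be the estimates from the original and the modified sample $i$. If one of them falls outside $\Omega$, replace it by a measurable maximizer over $\Omega$ of the same criterion. This multiplies its distance from $o_i$ by at most three. So \eqref{eq-hyp} and Lemma \ref{le-add} give
\begin{equation}\label{eq-pq}
\E[\rho^2(p_i,o_i)+\rho^2(q_i,o_i)\mid\cE]\lesssim\sigma^2 .
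\end{equation}
The quantity $\nu t$ is a constant multiple of $\Lambda^{(d-1)/4+3\bar a/2}$. This exponent exceeds $2a$, because $d\ge3$ and $a\le3/5$. Thus $\nu\delta\to\infty$ and, by \eqref{eq-S}, $S_1\log\nu=o(1)\sqrt{\nu\delta}\,S_2$. Lemma \ref{le-move}(i) therefore gives $\|V_i\|_{L^2}\lesssim\nu\delta S_2$. By Lemma \ref{le-cycle}, \eqref{eq-pq} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-work}
\E[U(p_N)-U(q_0)\mid\cE]\lesssim N\nu\delta S_2\,\sigma=\nu r\sigma S_2 .
\end{equation}

To compare \eqref{eq-work} with \eqref{eq-gain}, let $(q,p)$ be either $(p_N,o)$ or $(q_0,o_0)$. Put $\Delta=\rho(q,p)$ and $\theta=\rho(y_k,p)$. By \eqref{eq-lip},
\[
|\kappa(q,y_k)-\kappa(p,y_k)|\lesssim S_1\theta^{-(d-1)/2}\Delta+S_0\mathbf 1\{\theta<2\Delta\}.
\]
Given $\cE$, the point $y_k$ has density $\mu$, so $\E[\theta^{1-d}\mid\cE]\lesssim r^{1-d}$. Also, by \eqref{eq-pq},
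\[
\P(\theta<2\Delta\mid\cE)\lesssim\inf_{\epsilon>0}\big\{(\epsilon/r)^d+\sigma^2/\epsilon^2\big\}\lesssim(\sigma/r)^{2d/(d+2)} .
\]
Neither bound requires $\theta$ and $\Delta$ to be independent. We use Cauchy--Schwarz on the first term, sum over $k$, combine with \eqref{eq-gain} and \eqref{eq-work}, and divide by $j$. This gives
\begin{equation}\label{eq-band}
B_L\lesssim t\sqrt\nu\,L^{d/2-1}S_2+\sigma L^{(d-1)/2}S_1+(\sigma L)^{2d/(d+2)}S_0 .
\end{equation}

\emph{Step 3: summing the bands.} Substituting \eqref{eq-scales}, \eqref{eq-S} and \eqref{eq-sigma} into \eqref{eq-band} gives
\[
\frac{L^{2-\beta}B_L}{S_2}\lesssim\eta\,\frac{L^{1/2-a}}{\Lambda^{1/2-\bar a}}+\eta\Big(\frac L\Lambda\Big)^{1-a}+\eta\Big(\frac L\Lambda\Big)^{d+2-\beta}+\Big(\frac\Lambda L\Big)^{\beta-2}\frac{L^{2d/(d+2)}}{\Lambda^{d/2}} .
\]
Sum over powers of two $L\le\Lambda$. Since $a\ne1/2$, the first three terms are geometric series with sum $O(\eta)$. The last term is monotone in $L$. Its values at $L=1$ and $L=\Lambda$ are $\Lambda^{a-3/2}$ and $\Lambda^{2d/(d+2)-d/2}$. Both exponents are negative, so its sum is $o(1)$. Therefore
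\[
\sum_{l\le\Lambda}b_l\,l^{2-\beta}\lesssim(\eta+o(1))S_2 .
\]
For small $\eta$ and large $\nu$, this contradicts the last inequality in \eqref{eq-S}. So \eqref{eq-hyp} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rate}]
\emph{Lower bound.} For constant $F$, the error has the same law at every $x\in\cX$. Theorem \ref{th-lower} and Lemma \ref{le-coef} thus give $\cR_s\gtrsim\min\{1,\nu^{-\gamma}\}$.

Next let $g$ be a unit speed geodesic and let $F(x)=g(ch^s\sin(2\pi x^1/h))$, where $x^1$ is the first coordinate. For small $c$ this map lies in $\cF_s$. Every window covers exactly one period, so the law of $\widehat F_{J,h}(x)$ does not depend on $x\in\cX$. Comparing points half a period apart gives $\cR_s\gtrsim h^{2s}$. Finally,
\[
h^{2s}+\min\{1,(nh^m)^{-\gamma}\}\gtrsim n^{-2s\gamma/(2s+m\gamma)}\quad\text{for every }h.
\]

For the upper bounds, choose $h$ with $h^{2s}=\nu^{-\gamma}$ and put $o=F(x)$. The window contains between $\nu/2$ and $2\nu$ observations, except on an event of probability $O(e^{-c\nu})$, which we discard.

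\emph{Upper bound for $a>1/2$.} Let $\bar J$ be the average of $J_1(Y_i)$ over the window. Since $\|J_1\|=1$ and $\hat f_1>0$, the estimate is also a nearest point to $\bar J/\hat f_1$. Hence $\rho(\widehat F_{J_1,h}(x),o)\lesssim\|\bar J-\hat f_1J_1(o)\|$. Given the number of observations in the window, $\bar J$ has variance $O(1/\nu)$ and bias $O(h^s)$. For $s=2$ the bias bound uses the symmetry of the window. The claim follows since $\gamma=1$.

\emph{Upper bound for $a<1/2$ and $s\le1$.} Use \eqref{eq-best} with $L^\beta=\nu/A$, for a large constant $A$ chosen below. Then $\kappa=L^{-\beta}\varphi_1+|I|^{-1}\sum_{l\in I}\varphi_l$, and $|I|\asymp L$ by Lemma \ref{le-coef}. Note that $\beta<d$ and $Lh^s\to0$. By (F4),
\[
\|\kappa\|_\infty\le2,\qquad\|\kappa(o,\cdot)\|_2^2\lesssim L^{-d},\qquad\|\nabla\kappa(o,\cdot)\|_2^2\lesssim L^{2-d}.
\]
On $[0,\pi]$ we have $\bar\kappa(0)-\bar\kappa(\theta)\gtrsim L^{-\beta}\min\{1,L^2\theta^2\}$. This follows from (F3) for $\theta\le R'$ and from the $\varphi_1$ term beyond $R'$.

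At a small distance $\theta$ from $p$, the Hessian of $\bar\kappa(\cdot,p)$ has eigenvalues $\bar\kappa''(\theta)$ and $\bar\kappa'(\theta)(1/\theta+O(\theta))$. By (F2) and (F3), these are at most $-cL^{2-\beta}$ for $\theta\le2c_1/L$, where $c_1>0$ is small.

Condition on the predictors and write $Z=\bar Z+\tilde Z$, where $\bar Z=\sum_iw_i\bar\kappa(\cdot,F(X_i))$. In the window, $\rho(F(X_i),o)\lesssim h^s$. So for large $n$, with constants independent of $A$,
\begin{gather*}
\bar Z(o)-\bar Z\ge cA\ \text{ off }B(o,c_1/L),\qquad\nabla^2\bar Z\le-cAL^2\ \text{ on }B(o,c_1/L),\\
\|\nabla\bar Z(o)\|\lesssim AL^2h^s.
\end{gather*}
For each $q$, $\tilde Z(q)$ is a sum of independent centered terms bounded by $4$, with total variance $O(AL^{\beta-d})$. Bennett's inequality gives $\P(|\tilde Z(q)|>u)\le2(CAL^{\beta-d}/u)^{u/4}$. By (F2), $\|\tilde Z\|_\infty$ is at most twice the maximum of $|\tilde Z|$ over a net of mesh $1/(4L)$, which has $O(L^d)$ points. So for a constant $u$ depending only on $d$, outside an event of probability $O(\nu^{-2})$,
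\[
\|\tilde Z\|_\infty\le2u,\qquad\|\nabla^2\tilde Z\|_\infty\le8uL^2 .
\]
Fix $A$ much larger than $u$. Then every maximizer of $Z$ lies in $B(o,c_1/L)$, and $\nabla^2Z\le-cL^2$ on that ball. The error is therefore $\lesssim L^{-2}\|\nabla Z(o)\|$. Since $\E\|\nabla\tilde Z(o)\|^2\lesssim\nu L^{2-d}$, the mean squared error is
\[
O(\nu L^{-d-2}+h^{2s}+\nu^{-2})=O(\nu^{-\gamma}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-free}]
For $s\le1$, put $h=n^{-1/((1+a)s+m)}$ and $\epsilon=h^s$, so that $\nu\epsilon^{1+a}=1$.

\emph{Lower bound.} The squared Hellinger distance between noise laws whose centers are a small distance $u$ apart is $O(u^{1+a})$. Indeed, the layer within $2u$ of the edge contributes $O(u^{1+a})$, and the rest contributes $O(u^2\int_u^Rv^{a-2}dv)$. Partition $\cX$ into cubes of side comparable to $h$. In each cube, either include or omit a smooth bump of height $c\epsilon$ along a fixed geodesic. Changing one choice changes the law of the sample by $O(c^{1+a})$ in squared Hellinger distance. Assouad's lemma gives $\cR_s\gtrsim\epsilon^2$ for every estimator.

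\emph{A geometric bound.} There is $c_0>0$ such that, whenever $u=\rho(q,o)>0$,
\begin{equation}\label{eq-lune}
\operatorname{vol}\{y:\rho(y,o)\le R-c_0u,\ \rho(y,q)\ge R+c_0u\}\ge c_0u .
\end{equation}
For small $u$, take the points at distance between $R-u/6$ and $R-u/12$ from $o$, in directions making an angle at least $2\pi/3$ with the direction of $q$. The first variation formula gives $\rho(y,q)\ge R+u/6$. For $u$ bounded below, use compactness: the closed geodesic through $o$ and $q$ contains a point with $\rho(y,o)<R<\rho(y,q)$.

\emph{An estimator based on a histogram.} Partition $M$ into finitely many Borel cells $C_i$ of diameter at most $\epsilon$, and choose a representative of each. Let $\mathbf p$ be the vector of relative cell frequencies of the responses in the window. Let $\Theta(\mathbf p)$ minimize the largest distance to the representatives of occupied cells. Comparison with $o=F(x)$ shows that all responses in the window lie within $R+C\epsilon$ of $\Theta(\mathbf p)$.

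Let $u\ge C'\epsilon$ with $C'$ large. Cover the shell $u\le\rho(\cdot,o)\le2u$ by a bounded number of balls of radius $c_0u/4$ centered in the shell. If $\Theta(\mathbf p)$ lies in the ball around $q$, then the set in \eqref{eq-lune} contains no response from the window. Each such response falls in that set with probability $\gtrsim u^{1+a}$. So $\Theta(\mathbf p)$ lies in the shell with probability $\lesssim\exp(-c\nu u^{1+a})$. Summing over dyadic $u$ gives $\E\rho^2(\Theta(\mathbf p),o)\lesssim\epsilon^2$.

\emph{Realizing it by an embedding.} Let $\Pi$ be the finite set of frequency vectors of at most $n$ points with at least two occupied cells. Then $\mathbf p\in\Pi$ except with probability $O(e^{-c\nu})$. Choose distinct points $z_{\mathbf p}\in B(\Theta(\mathbf p),\epsilon)$ for $\mathbf p\in\Pi$. Choose compact sets $C_i'\subset C_i$ that avoid these points and have total volume at least $1-n^{-3}$. Choose real numbers $v_i$ that are linearly independent over $\mathbb Q$.

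Let $\psi$ be a smooth function equal to $v_i$ on $C_i'$ and to $\sum_i\mathbf p_iv_i$ at $z_{\mathbf p}$. Let $\chi$ be a smooth function whose zero set is exactly the union of the sets $C_i'$ and the points $z_{\mathbf p}$. For large $\tau$, put
\[
J=(J_1,\tau\psi,\tau\chi).
\]
This is a smooth embedding. Except with probability $O(n^{-2}+e^{-c\nu})$, the last two coordinates of the window average are $(\tau\psi(z_{\mathbf p}),0)$.

By linear independence, $z_{\mathbf p}$ is the only zero of $(\psi-\psi(z_{\mathbf p}))^2+\chi^2$. This function is therefore bounded below off $B(z_{\mathbf p},\epsilon)$, uniformly over the finite set $\Pi$. The $J_1$ coordinates add at most $4$ to the squared distance in \eqref{eq-est}. So for large $\tau$ the estimate lies in $B(z_{\mathbf p},\epsilon)$, and $\cR_s(\widehat F_{J,h})\lesssim\epsilon^2$.

The conclusion survives any sufficiently small uniform perturbation of $J$. We may thus replace $\psi$ and $\chi$ by finite sums of eigenfunctions, and append a small multiple of a basis of all eigenspaces up to the largest degree used. The coordinates then span a $G$-invariant space of functions. Hence $G$ acts linearly on the span of the image, and we extend this action by the identity on a complement. This proves the assertion about linear representations.

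\emph{The case $s=2$.} Let $u=(C\log n/n)^{2/(m+2+2a)}$, fix a small $c_1>0$, and use a window of side $c_2\sqrt u$. If $c_2$ is small enough, affine approximation shows that the restrictions of $\cF_2$ to the window have a uniform $c_1u$-net in $\cF_2$ with $u^{-O(1)}$ members. Select a member $F'$ with $\rho(F'(X_i),Y_i)\le R+c_1u$ for all $X_i$ in the window, and report $F'(x)$. The member closest to $F$ always qualifies.

Suppose a member has $\rho(F'(x),F(x))\ge u$. The second differences of $J_1\circ F'-J_1\circ F$ in the window are $O(c_2^2u)$. So $\rho(F',F)\ge c_3u$ at one or more of any two points $x\pm v$ in the window, where $c_3$ does not depend on $c_1$. Take $c_1<c_0c_3$. By \eqref{eq-lune}, this member qualifies with probability at most $\exp(-cnu^{m/2+1+a})$. For large $C$, a union bound gives mean squared error $O(u^2)$.
\end{proof}

\end{document}
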